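# DOUBLY LOGARITHMIC BOUNDS FOR THE NUMBER OF DESIGN POINTS IN SELF-MODELING REGRESSION: DAY'S GROWTH MODEL

Claude

*Autonomous unpublished manuscript*

We study Day's growth model, the leading example of self-modeling regression with a population parameter $\lambda$. Each of $n$ curves is observed $T$ times on an equally spaced design with at least four points. The errors are normal with known variance, and the individual parameters have an unknown distribution on a compact box. For every fixed design $\lambda$ can be estimated consistently, but the minimax risk decreases more slowly than any power of $n$. If the logistic value $\lambda=1$ is interior to the parameter range, this remains true for $T=(\log\log n)^{o(1)}$ distinct design points. On the other hand, we construct an estimator that attains a polynomial rate from order $\log\log n$ distinct points. When a fixed set of points is replicated instead, a polynomial rate requires $T$ to be at least of order $\log n$.

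*Key words and phrases.* Nonlinear regression, incidental parameters, minimax lower bound, growth curves, analytic continuation.

**1. Introduction.** A sample of growth curves is often described by one model function and a few parameters for each individual. Day (1966) used the generalized logistic family

$$Y_{ij}=G_\lambda(t_j,\theta_i)+\varepsilon_{ij},\qquad G_\lambda(t,\theta)=\theta^{(1)}\big(1+\exp(\theta^{(3)}-\theta^{(2)}t)\big)^{-1/\lambda},\tag{1}$$

where $i=1,\dots,n$ and $j=1,\dots,T$. This is the first example in Kneip and Gasser's (1988) theory of self-modeling nonlinear regression (SEMOR). Their theorem gives strong consistency of least-squares estimates when both $n$ and $T$ tend to infinity, however slowly $T$ grows. It gives no rate.

Since the model is analytic and $\lambda$ is a single number, one might expect that a better estimator would attain the rate $n^{-1/2}$, or at least some power of $n$, for fixed $T$. We show that none does, and we bound from both sides the size of the design at which a power of $n$ becomes attainable.

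The problem is one of incidental parameters [Neyman and Scott (1948)]. Consistency for fixed $T$ in such problems goes back to Kiefer and Wolfowitz (1956). Some models admit exact estimating equations that are free of the $\theta_i$ [Bonhomme (2012)], whereas for binary panels the information can vanish [Chamberlain (2010)]. General methods reduce the bias to a power of $1/T$ [Hahn and Newey (2004); Bonhomme, Jochmans and Weidner (2024); compare also Dhaene and Weidner (2023)]. They guarantee polynomial rates when $T$ grows like a power of $n$.

The closest results known to us concern errors in variables. Butucea and Taupin (2008) obtained upper bounds for parametric regression functions and asked whether the rate $n^{-1/2}$ is always attainable. Chen, Gu and Kwon (2025) excluded polynomial rates for regression on a *nonanalytic* function of a latent normal mean. In (1) everything is analytic and the mean vectors lie exactly on a parametric manifold. We know of no earlier bound that excludes all polynomial rates in this situation, and of no general bias correction that yields one from $\log\log n$ observations per individual.

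Section 2 fixes the model and establishes identification. Section 3 constructs populations that cannot be distinguished, and Section 4 constructs the estimator. The resulting rates are stated in Section 5. All proofs are in the Appendix.

**2. Model and identification.** Let $L\subset(0,\infty)$ be a compact interval and $D=D_1\times D_2\times D_3\subset(0,\infty)^2\times\mathbb R$ a compact box, both with nonempty interior. Let $\mathscr F_D$ be the set of distributions on $D$, with the weak topology.

ASSUMPTION 1. (a) Model (1) holds with $\lambda\in L$, and the $\theta_i$ are i.i.d. with distribution $F\in\mathscr F_D$.

(b) The design consists of $p\ge4$ equally spaced points $a=\tau_1<\dots<\tau_p=b$ of a fixed interval $J=[a,b]$. Each is used $m\geq1$ times, so that $T=pm$.

(c) The errors are independent of each other and of the $\theta_i$. They are normal with mean 0 and a known variance, which we take to be 1 after rescaling $D_1$.

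STATEMENT OF THE PROBLEM. *We ask for which designs the minimax risk*

$$R_n=\inf_{\hat\lambda}\ \sup_{\lambda\in L,\ F\in\mathscr F_D}E|\hat\lambda-\lambda|$$

*decreases like a power of $n$.*

On $L$, the loss $|\hat\lambda-\lambda|$ is equivalent to $\sup_{J\times D}|G_{\hat\lambda}-G_\lambda|$. Thus $R_n$ also measures how well the model function can be estimated.

We use the following notation.

(a) $y=(G_\lambda(\tau_j,\theta))_{j\le p}$ and $v=y/y_1$. The vector $v$ does not depend on $\theta^{(1)}$. We put $\nu=1/\lambda$.

(b) $\bar Y_i\in\mathbb R^p$ is the vector of averages of the replicates. It is sufficient, and given $\theta_i$ it is $N(y,I/m)$. Its unconditional law is $P_{\lambda,F}$.

(c) $\|P\|$ is the sum of the moduli of the coefficients of a polynomial or power series $P$. A form is a homogeneous polynomial.

(d) $c$ and $C$ are positive constants that may change between occurrences. They depend on $J$, $L$ and $D$, but never on $n$, $p$ or $m$.

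PROPOSITION 1. *The map $(\lambda,\theta)\mapsto(y_1,\dots,y_4)$ is injective on $(0,\infty)^3\times\mathbb R$ and has an invertible differential. For fixed $p$ and each $k\ge1$ there is a real polynomial $P$ of degree at most $k$ with*

$$\|P\|\le C_p^k,\qquad |P(y)-\lambda|\le C_pe^{-c_pk}\quad\text{on }L\times D.$$

Since normal convolution is injective, $P_{\lambda,F}$ therefore determines both $\lambda$ and $F$. The lower bounds below are not caused by a lack of identifiability.

**3. Indistinguishable populations.** The difficult values of $\nu$ lie close to a rational number $\nu_0$. At $\nu_0$ a polynomial in $y$ is an algebraic function of $\exp(\theta^{(3)})$. Expansion in $\eta=\nu-\nu_0$ introduces logarithms, and when $\eta=n^{-1/r}$ only the first $r$ orders affect the experiment. We show that, to this order, a further small change of $\nu$ can be compensated by changing $F$.

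Call $F$ *regular* if it has a density on $D$ that is bounded away from zero and infinity. For positive integers $q$ and $r$ set

$$H=(2pr)^{\min(p,r)}\quad\text{if }q=1,\qquad H=(2pqr)^p\quad\text{if }q>1.\tag{2}$$

PROPOSITION 2. *For each regular $F$ there is a constant $C$, depending also on $F$, with the following property. Let $\nu_0$ be rational with denominator $q$, and let $1\le r\le K\le K'$ be integers. Let $0<\delta\le\eta\le1$, where $1/\nu\in L$ for all $\nu\in[\nu_0,\nu_0+\eta]$. Put*

$$\lambda'=\frac1{\nu_0+\eta},\qquad\lambda=\frac1{\nu_0+\eta-\delta},\qquad \mathcal E=\exp(KH^C).$$

*If $C^{K'}\delta\mathcal E\le\eta$, there is an $F'\in\mathscr F_D$, within total variation distance $C^{K'}\delta\mathcal E/\eta$ of $F$, such that*

$$\chi^2(P_{\lambda',F'},P_{\lambda,F})\le e^{CT}\Big[\delta^2\mathcal E^2\eta^{2r}+\delta^2\Big(\frac{CT}{K}\Big)^{K}+\Big(\frac{CT}{K'}\Big)^{K'}\Big].\tag{3}$$

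It is essential that $\log\mathcal E$ is linear in $K$. A bound of order $K\log K$ would not exclude polynomial rates.

REMARK. Lower bounds by moment matching, and upper bounds by unbiased estimation of approximating polynomials, are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Coman and Poletsky (2010) showed how polynomial inequalities on an exponential curve depend on rational approximation of its exponent. Continuation around branch points is a familiar device for counting zeros [compare Roitman and Yakovenko (1996)]. Lemma A uses it to bound coefficients, uniformly in the number of branch points.

**4. The construction of estimates.** With normal errors, estimating a polynomial of degree $k$ costs a factor of roughly $k^k$ in variance. Thus $k$ can only be of order $\log n/\log\log n$, and the error $e^{-ck}$ in Proposition 1 is too large for a polynomial rate. The next result shows that additional design points multiply the exponent.

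PROPOSITION 3. *There are constants $c$, $C$ and $N_0$ such that for all integers $N\ge N_0$ and $p\ge CN$ the following statements hold with some $w\in[e^{-CN},1]$.*

(a) *There are real quartic forms $Q_0,Q_1$ with $\|Q_0\|,\|Q_1\|\le e^{CN}$ such that on $L\times D$,*

$$Q_0(y)\ge c,\qquad |Q_1(y)/Q_0(y)-\lambda|\le w/4.$$

(b) *For each $\lambda_*\in L$ and $k\ge1$ there is a real polynomial $P$ of degree at most $7k$ such that*

$$\|P\|\le e^{CkN},\qquad |P(v)-\lambda|\le Ce^{-ckN}$$

*whenever $(\lambda,\theta)\in L\times D$ and $|\lambda-\lambda_*|\le w$.*

For a real polynomial $Q$ define $Q^*(x)=E\,Q(x+\mathrm i\xi)$, where $\xi\sim N(0,I/m)$. Given $\theta_i$, the statistic $Q^*(\bar Y_i)$ is unbiased for $Q(y)$. The *ratio estimate* belonging to $(Q_0,Q_1)$ is the point of $L$ nearest to

$$\sum_iQ_1^*(\bar Y_i)\Big/\sum_iQ_0^*(\bar Y_i),$$

with an arbitrary value in $L$ if the denominator vanishes.

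ALGORITHM.

START: *From half of the individuals compute the ratio estimate belonging to the forms in Proposition 3(a). Round it to a point $\lambda_*$ of a finite $w/2$-net of $L$.*

REFINEMENT: *Take $P$ from Proposition 3(b). From the other individuals compute the ratio estimate belonging to $\big(y_1^{7k},\ y_1^{7k}P(y/y_1)\big)$.*

**5. Rates of convergence.** The bounds involve the quantity

$$\rho=\log\Big(2+\frac{\log n}{m}\Big).$$

Without replication, $\rho$ is asymptotically $\log\log n$.

THEOREM. *Let Assumption 1 hold and let $n\geq2$.*

(a) *For all $p\ge4$ and $m\ge1$,*

$$R_n\le C\,n^{-c\min(1,\,p/\rho)}.$$

(b) *For each $p\geq4$ there is a number $\rho_0(p)$ such that*

$$R_n\ge \exp\big(-\rho^{-c/p}\log n\big)\qquad\text{whenever }\rho\ge\rho_0(p).$$

(c) *If $1$ is an interior point of $L$, then*

$$R_n\ge n^{-C\log p/\log\rho}\qquad\text{whenever }p\le\rho^c.$$

(d) *If $1$ is an interior point of $L$, $T\le(\log n)^c$ and $n$ is sufficiently large, then*

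$$R_n\ge n^{-1/2}\exp\big(\sqrt{\log n}\big).$$

The following consequences are immediate.

COROLLARY 1. (a) *For every fixed design and all large $n$,*

$$\exp\Big(-\frac{\log n}{(\log\log n)^{c/p}}\Big)\le R_n\le\exp\Big(-\frac{cp\log n}{\log\log n}\Big).$$

(b) *Let $m=1$. If $\liminf T/\log\log n>0$, then $R_n=O(n^{-s})$ for some $s>0$. Conversely, if $1$ is interior to $L$ and $R_n=O(n^{-s})$ with $0<s\le1$, then $T\ge(\log\log n)^{cs}$ for all large $n$.*

(c) *Let $p$ be fixed. Then $R_n=O(n^{-s})$ for some $s>0$ if and only if $\liminf T/\log n>0$.*

Slow convergence also occurs at fixed populations, and in the sense of category it is the typical case.

COROLLARY 2. *Fix the design and a sequence of estimators $\hat\lambda_n$ with values in $L$. The pairs $(\lambda,F)$ at which $E|\hat\lambda_n-\lambda|=O(n^{-s})$ for some $s>0$ form a meager subset of the compact metrizable space $L\times\mathscr F_D$.*

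REMARKS. (a) The lower bounds apply to SEMOR with any sieve and any bias correction. They remain valid for every class of error distributions that contains the normal one, such as the class used by Kneip and Gasser (1988).

(b) The upper bound does use normality and the known variance. It is proved conditionally on the $\theta_i$, and so it also holds for arbitrary fixed parameters in $D$.

(c) In assertions (c) and (d) of the theorem, the value $1$ may be replaced by the reciprocal of any positive integer.

**6. Conclusions.** For Day's model with known normal errors, consistent estimation of the model function does not require $T\to\infty$. However, no polynomial rate can be added to a consistency theorem that allows $T$ to grow arbitrarily slowly, whichever estimator is used. The placement of the observations matters greatly: order $\log\log n$ distinct points give a polynomial rate, whereas replication of a fixed design needs order $\log n$ observations.

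The bounds are asymptotic, and we have not optimized their constants. They do not determine the exact power of $\log\log n$ in Corollary 1(a). They also leave open whether $T=(\log\log n)^\varepsilon$ distinct points suffice for some polynomial rate when $0<\varepsilon<1$.

## APPENDIX

PROOF OF PROPOSITION 1. Put $\kappa=\theta^{(2)}$ and $\phi=\partial_t\log G_\lambda$. Then

$$1/\phi(t)=A+Be^{\kappa t},\qquad A=\lambda/\kappa,\quad B=Ae^{-\theta^{(3)}},\tag{4}$$

and $(A,B,\kappa)$ is a diffeomorphic function of $(\lambda,\theta^{(2)},\theta^{(3)})$. If two curves agree at four points, Rolle's theorem gives three zeros of $A-A'+Be^{\kappa t}-B'e^{\kappa't}$. If the differential annihilates a tangent vector, it gives three zeros of $\dot A+(\dot B+B\dot\kappa t)e^{\kappa t}$. The derivative of either function has at most one zero unless it vanishes identically. Hence the function itself vanishes. This settles the components $(A,B,\kappa)$, and $y_1$ then settles $\theta^{(1)}$.

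Thus $\lambda$ is a real-analytic function of $(y_1,\dots,y_4)$ near the compact image of $L\times D$. A function that is real-analytic near a compact subset of $\mathbb R^4$ can be approximated there by polynomials with an error decreasing geometrically in the degree [the Bernstein–Walsh–Siciak theorem; Siciak (1962)]. These polynomials are uniformly bounded on a set with interior points, which gives the coefficient bound. □

For the proof of Proposition 2 we need two lemmas. Fix $\theta^{(2)}\in D_2$ and write

$$z=e^{\theta^{(3)}},\qquad I=\exp(D_3),\qquad u_j=e^{-\theta^{(2)}\tau_j},\qquad\Lambda_j(z)=\log(1+u_jz).$$

Then $y_j=\theta^{(1)}e^{-\nu\Lambda_j}$. The branch points $z_j=-1/u_j$ lie in a fixed compact subset of the negative axis and are at least $c/p$ apart. All constants below are uniform in $\theta^{(2)}$.

LEMMA A. *Let $N\ge pqr$ and*

$$\varphi(z)=\sum_{\gamma\in\{0,\dots,q-1\}^p}\ \sum_{|\beta|\le r}A_{\gamma\beta}(z)\,e^{\langle\gamma,\Lambda(z)\rangle/q}\,\Lambda(z)^\beta,$$

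*where the $A_{\gamma\beta}$ are polynomials of degree at most $N$. Then*

$$\max_{\gamma,\beta}\|A_{\gamma\beta}\|\le\exp(NH^C)\int_I|\varphi(z)|\,dz.$$

PROOF. Normalize the maximum to 1 and denote the integral by $\epsilon$. We may assume $\epsilon\le1$.

STEP 1. *A bound on the covering surface.* Let $z_0$ be the midpoint of $I$. Let $X$ be a fixed large disc centered at 0 with $z_1,\dots,z_p$ removed. Let $\Pi$ be a universal covering map from the unit disc onto $X$, with $\Pi(0)=z_0$.

Each $\Lambda_j$ lifts to a holomorphic function of $\zeta$ with real part at most $C$. By the Borel–Carathéodory inequality its modulus is at most $C/(1-|\zeta|)$. The sum defining $\varphi$ has at most $q^p(p+1)^r\le C^N$ terms. Therefore the lift $\Phi$ of $\varphi$ satisfies

$$|\Phi(\zeta)|\le\big(C/(1-|\zeta|)\big)^N.\tag{5}$$

STEP 2. *Smallness on a disc.* On the disc with diameter $I$ we have $|\varphi|\le C^N$. Let $B$ be a concentric disc of small radius $d$. Expansion in Legendre polynomials shows that every polynomial $S$ of degree $l$ satisfies

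$$\sup_B|S|\le C_0^{\,l+1}d^{-1}\int_{B\cap\mathbb R}|S|,$$

with an absolute constant $C_0\geq1$. Fix $d$ so small that the Taylor polynomial of degree $l$ approximates $\varphi$ on $B$ within $C^N(2C_0)^{-l}$. Then $\sup_B|\varphi|\le C^N(C_0^l\epsilon+2^{-l})$. Optimizing $l$ gives the bound $C^N\epsilon^c$. By Schwarz's lemma, $\Pi$ maps a fixed disc $|\zeta|\le d_1\le1/2$ into $B$. Hence

$$|\Phi(\zeta)|\le C^N\epsilon^c\qquad\text{for }|\zeta|\le d_1.\tag{6}$$

STEP 3. *Smallness on other branches.* Consider the vectors

$$k=e+q\mu,\qquad e\in\{0,\dots,q-1\}^p,\quad\mu\in\mathbb N_0^p,\quad|\mu|\le r.$$

Let $\varphi_k$ be the branch on $B$ obtained by replacing $\Lambda$ by $\Lambda+2\pi\mathrm ik$. We bound the hyperbolic length of a loop in $X$ that produces this branch.

Choose $d_2=c/p$ so that the punctured disc of radius $d_2$ about each $z_j$ lies in $X$. The hyperbolic density of $X$ is at most $2/\operatorname{dist}(z,\partial X)$. Thus the polygon through

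$$z_0,\qquad z_0+\mathrm i,\qquad z_j+\mathrm i,\qquad z_j+\mathrm id_2/2$$

has length at most $C\log p$.

The map $s\mapsto z_j+e^s$ sends the half-plane $\operatorname{Re}s<\log d_2$ into $X$ and does not increase hyperbolic length. For $k_j\ge1$, two points of this half-plane with real part $\log(d_2/2)$ and difference $2\pi\mathrm ik_j$ have distance at most $C\log(2k_j)$. Follow the polygon, the image of the geodesic between such points, and the reversed polygon. This loop adds $2\pi\mathrm ik_j$ to $\Lambda_j$ and leaves the other logarithms unchanged.

Each coordinate of $k$ is at most $2qr$. At most $p$ coordinates are nonzero, and at most $\min(p,r)$ if $q=1$. By (2), the concatenated loops have length at most $C\log H$. The hyperbolic diameter of $B$ is bounded. Consequently all values of $\varphi_k$ on $B$ are values of $\Phi$ on $|\zeta|\le1-2\omega$, where $\omega=H^{-C}\le1/8$.

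Apply Hadamard's three-circles theorem with radii $d_1$, $1-2\omega$ and $1-\omega$. From (5) and (6),

$$\max_k\sup_B|\varphi_k|\le H^{CN}\epsilon^{c\omega}=:\epsilon_1.\tag{7}$$

STEP 4. *Recovery of the coefficients.* For fixed $z\in B$ and $e$, the polynomial

$$S_e(\xi)=\sum_\gamma \exp\big(\langle\gamma,\Lambda(z)+2\pi\mathrm ie\rangle/q\big)\sum_{|\beta|\le r}A_{\gamma\beta}(z)\xi^\beta$$

has degree at most $r$. Put $\tilde S(\mu)=S_e(\Lambda(z)+2\pi\mathrm i(e+q\mu))$. At the lattice points used in Step 3 we have $\tilde S(\mu)=\varphi_{e+q\mu}(z)$. Newton's formula

$$\tilde S(\mu)=\sum_{|\beta|\le r}\Delta^\beta\tilde S(0)\binom\mu\beta$$

holds for complex $\mu$, and $|\Delta^\beta\tilde S(0)|\le2^r\epsilon_1$ by (7). Points $\xi$ of the unit polydisc correspond to $\max_j|\mu_j|\le C$, where $|\binom\mu\beta|\le(C+1)^r$. Hence $|S_e|\le(Cp)^r\epsilon_1$ on that polydisc.

Finite Fourier inversion in $e$ separates the indices $\gamma$, and Cauchy's inequality separates the indices $\beta$. Since $\operatorname{Re}\Lambda_j\ge0$ on $B$, we obtain $\sup_B|A_{\gamma\beta}|\le(Cp)^r\epsilon_1$, and thus $\|A_{\gamma\beta}\|\le C^N\epsilon_1$. The normalization now gives $1\le H^{CN}\epsilon^{c\omega}$. Therefore $\epsilon\ge\exp(-NH^C)$. □

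LEMMA B. *In the setting of Proposition 2 put $\nu_1=\nu_0+\eta$. For $k\le K$ and a real form $P(x)=\sum_{|\alpha|=k}c_\alpha x^\alpha$ let*

$$f_P(\nu,z)=\sum_{|\alpha|=k}c_\alpha e^{-\nu\langle\alpha,\Lambda(z)\rangle}.$$

*Then*

$$\sup_{z\in I}|f_P(\nu_1-\delta,z)-f_P(\nu_1,z)|\le\delta\,e^{KH^C}\Big(\frac1\eta\int_I|f_P(\nu_1,z)|\,dz+\eta^r\|P\|\Big).$$

PROOF. Let $\varphi_l=\partial_\nu^lf_P(\nu_0,\cdot)/l!$. For $x\ge0$ and $\nu\ge\nu_0$ we have $x^le^{-\nu x}\le l!\,\nu_0^{-l}$. Taylor's formula therefore gives, on $I$,

$$\Big|f_P(\nu_1,\cdot)-\sum_{l=0}^r\eta^l\varphi_l\Big|\le C^r\eta^{r+1}\|P\|,\tag{8}$$

$$\sup_{\nu_0\le\nu\le\nu_1}|\partial_\nu f_P|\le\sum_{l=1}^rl\eta^{l-1}|\varphi_l|+C^r\eta^r\|P\|.\tag{9}$$

Put $W=\prod_j(1+u_jz)^{\lceil\nu_0\rceil K}$ and $N=pq\lceil\nu_0\rceil K$. The exponents $\lceil\nu_0\rceil K-\nu_0\alpha_j$ are nonnegative multiples of $1/q$. Thus $W\sum_{l\le r}\eta^l\varphi_l$ has the form required in Lemma A, and its terms with $|\beta|=l$ add up to $W\eta^l\varphi_l$. Moreover, $1\le W\le C^N$ on $I$, and $pqr\le N\le CKH$. Lemma A yields

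$$\eta^l\sup_I|\varphi_l|\le e^{KH^C}\int_I\Big|\sum_{j=0}^r\eta^j\varphi_j\Big|,\qquad l\le r.$$

Insert this in (9), use (8), and apply the mean value theorem. □

PROOF OF PROPOSITION 2. Factors $C^K$ will be absorbed in $\mathcal E$.

STEP 1. *Construction of $F'$.* For $1\le k\le K$ consider the linear functional

$$\ell_k(P)=\int(\theta^{(1)})^k\big[f_P(\nu_1-\delta,z)-f_P(\nu_1,z)\big]\,dF(\theta)$$

on real forms of degree $k$. Since $F$ has a bounded density, integration of Lemma B over $\theta^{(2)}$ gives

$$|\ell_k(P)|\le\frac{\delta\mathcal E}\eta\int_{D_2\times D_3}|f_P(\nu_1,z)|\,d\theta^{(2)}d\theta^{(3)}+\delta\mathcal E\eta^r\|P\|.$$

By the Hahn–Banach theorem there is a real function $h_k$ on $D_2\times D_3$, with $|h_k|\le\delta\mathcal E/\eta$, such that for all these forms

$$\Big|\ell_k(P)-\int_{D_2\times D_3}h_k\,f_P(\nu_1,z)\Big|\le\delta\mathcal E\eta^r\|P\|.\tag{10}$$

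Let $L_i(x)=\sum_kb_{ik}x^k$ be the orthonormal Legendre polynomials on $D_1$, and put $a_k=\sum_{i\le K'}b_{ik}L_i$. Then

$$\sup_{D_1}|a_k|\le C^{K'},\qquad\int_{D_1}a_k(x)x^l\,dx=\mathbf 1_{\{k=l\}}\quad(0\le l\le K').$$

Define

$$h(\theta)=\sum_{k=1}^Ka_k(\theta^{(1)})\,h_k(\theta^{(2)},\theta^{(3)}),\qquad dF'=dF+h\,d\theta.$$

We have $\int h=0$ and $|h|\le C^{K'}\delta\mathcal E/\eta$. The density of $F$ is bounded below. Hence, if the constant in the proposition is large enough, $F'$ is a probability distribution within the stated distance of $F$.

Let $\Delta_\alpha$ be the difference between the expectations of $y^\alpha$ under $(\lambda',F')$ and $(\lambda,F)$. Then $\Delta_0=0$ and

$$|\Delta_\alpha|\le\begin{cases}\delta\mathcal E\eta^r,&1\le|\alpha|\le K,\\ C^{|\alpha|}\delta,&K<|\alpha|\le K',\\ C^{|\alpha|},&|\alpha|>K'.\end{cases}\tag{11}$$

The first line is (10). In the second range $h$ contributes nothing, so only the change in $\nu$ remains. The third line uses only the boundedness of the coordinates of $y$.

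STEP 2. *The divergence.* Let $\psi'$ and $\psi$ be the densities of $\sqrt m\,\bar Y_1$ with respect to $N(0,I)$ under the two hypotheses, and let $E_0$ denote expectation under $N(0,I)$. With the usual Hermite polynomials,

$$\psi'-\psi=\sum_\alpha m^{|\alpha|/2}\Delta_\alpha\,\mathrm{He}_\alpha/\alpha!.$$

Since $m|y|^2\le CT$, Jensen's inequality gives $\psi(x)\ge\exp(\langle x,x_0\rangle-CT)$ for some $x_0$ with $|x_0|^2\le CT$. Thus $E_0\psi^{-2}\le e^{CT}$.

Nelson's (1973) inequality states that $(E_0f^4)^{1/2}\le\sum_\alpha3^{|\alpha|}\alpha!\,f_\alpha^2$ for $f=\sum_\alpha f_\alpha\mathrm{He}_\alpha$. Together with the Cauchy–Schwarz inequality it gives

$$\chi^2=E_0\frac{(\psi'-\psi)^2}{\psi}\le e^{CT}\sum_\alpha\frac{(3m)^{|\alpha|}\Delta_\alpha^2}{\alpha!}.$$

Now (3) follows from (11), the identity $\sum_{|\alpha|=k}1/\alpha!=p^k/k!$, and the bound $\sum_{k>K}x^k/k!\le e^x(ex/K)^K$. □

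PROOF OF PROPOSITION 3. Put $\kappa=\theta^{(2)}$, $\mu=\theta^{(3)}/\theta^{(2)}$ and

$$g(t)=\big(1+e^{-\kappa(t-\mu)}\big)^{-\nu},\qquad\mathbf g=(g(\tau_j))_{j\le p}.$$

Then $y=\theta^{(1)}\mathbf g$. For $1/\nu\in L$, the function $(1+e^{-x})^{-\nu}$ is holomorphic and uniformly bounded on the simply connected domain

$$\Omega=\{|\operatorname{Im}x|<1\}\cup\{|\operatorname{Re}x|>1\}.$$

Let $\gamma$ be the path consisting of $[-t_0,t_0]\supset J$ and the two rays $\pm t_0+(\pm1+\mathrm i)s$, $s\ge0$. Let $\bar\gamma$ be its mirror image in the real axis. Choose $t_0$ large. Then choose thin open rectangles $U_1,U_2\subset\mathbb C$ containing the real ranges of $\mu$ and $\kappa$, with $|\kappa|\ge c$ and $|\arg\kappa|\le\pi/8$ on $U_2$. This can be done so that $\kappa(t-\mu)\in\Omega$ for all $(\mu,\kappa)\in U=U_1\times U_2$ and all $t$ within a fixed distance of $\gamma\cup\bar\gamma$.

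Let $x_1(\mu)$ and $x_2(\kappa)$ map $U_1$ and $U_2$ conformally onto a disc $|x|<d_3$. Take $d_3>1$ so close to 1 that the real ranges are mapped into $|x|\le d_1$ for some $d_1<1$. Fix $d_2\in(1,d_3)$ and put

$$U'=\{|x_1|\le d_2,\ |x_2|\le d_2\}.$$

Fix $\nu$ with $1/\nu\in L$, and consider a family of functions on $U'$, indexed by $N$ and possibly by other variables, and bounded by $e^{O(N)}$. Call it *accessible of degree $d$* if for every $M$ there is a $C_M$ with the following property. Whenever $p\ge C_MN$, each member $f$ with index $N$ admits a complex form $P$ of degree $d$ such that

$$\|P\|\le e^{C_MN},\qquad|P(\mathbf g)-f|\le e^{-MN}\quad\text{on }U'.$$

All constants will be uniform in $\nu$. Three rules follow directly from the definition:

(i) Products of accessible families are accessible, and the degrees add.

(ii) Linear combinations and integrals with total absolute weight $e^{O(N)}$ preserve accessibility.

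(iii) A family is accessible of degree $d$ if, for every $M$, it lies within $e^{-MN}$ of a family that is.

STEP 1. *For each fixed $B$, the values $g^{(l)}(t)$ with $l\le3$, $t\in\gamma\cup\bar\gamma$ and $|t|\le B$ are accessible of degree 1.*

We may take $B>t_0$. Map a thin, bounded, simply connected neighborhood of this set of points $t$ conformally onto the unit disc, and let $h$ be the function corresponding to $g$.

Let $N'=M'N\le p$, where $M'\geq2$ is an integer. Select $N'$ design points with successive gaps at least $c/N'$. Denote their images by $\zeta_j$, and let $\mathcal B$ be the Blaschke product with these zeros. The residue theorem, applied to $h(s)/\{\mathcal B(s)(s-\zeta)\}$, gives

$$\Big|h(\zeta)-\sum_j\frac{\mathcal B(\zeta)}{\mathcal B'(\zeta_j)(\zeta-\zeta_j)}\,h(\zeta_j)\Big|\le\frac{|\mathcal B(\zeta)|}{1-|\zeta|}\sup|h|.$$

In this step constants may depend on $B$. On a fixed compact subset of the disc we have $|\mathcal B(\zeta)|\le e^{-cN'}$ and $|\mathcal B(\zeta)/(\zeta-\zeta_j)|\le C$. Moreover,

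$$|\mathcal B'(\zeta_j)|\ge\prod_{i\ne j}\frac{c|i-j|}{N'}\ge C^{-N'}.$$

Taking $M'$ large proves the claim for $l=0$, and Cauchy's formula gives it for the derivatives. These linear forms do not depend on $\nu$. The estimates also hold for complex $\nu$ in a bounded set, since only the boundedness of $h$ was used.

STEP 2. *Fourier transforms.* Put

$$\Psi(x)=\Gamma(\nu+\mathrm ix)\Gamma(1-\mathrm ix)/\Gamma(\nu).$$

By Stirling's formula,

$$c\,e^{-C|x|}\le|\Psi(x)|\le Ce^{-c|x|}\qquad\text{for }|\arg(\pm x)|\le\pi/8.\tag{12}$$

For real $\mu$ and $\kappa$, the substitution $u=(1+e^{-\kappa(t-\mu)})^{-1}$ leads to a beta integral and yields

$$\int_{\mathbb R}g'(t)e^{\mathrm i\xi t}\,dt=e^{\mathrm i\xi\mu}\Psi(\xi/\kappa)=:Z_\xi.$$

For $\xi>0$ we can move the path of integration to $\gamma$, and for $\xi<0$ to $\bar\gamma$. The resulting identity extends to $U$ by analyticity. The parts of the path with $|\operatorname{Im}t|>B'$ contribute at most $Ce^{-B'|\xi|}/|\xi|$, and $B'$ may be any constant. By Step 1 and rules (ii) and (iii), for each fixed $B$ the functions $Z_\xi$ with $N/B\le|\xi|\le BN$ are accessible of degree 1.

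STEP 3. *For each fixed $B$, the powers $\kappa^j$ with $N\le j\le BN$ are accessible of degree 2.*

The product $Z_\xi Z_{-\xi}$ does not involve $\mu$, and

$$\int_0^\infty Z_\xi Z_{-\xi}\,\xi^{j-1}d\xi=I_j\kappa^j,\qquad I_j=\int_0^\infty|\Psi(x)|^2x^{j-1}dx\ge(cj)^j.$$

For real $\kappa$ the identity is a change of variable, and by (12) it extends to $U_2$. Divide it by $I_j$. By (12), the ranges $\xi<\epsilon j$ and $\xi>j/\epsilon$ contribute at most $(C\epsilon)^j$ and $(Ce^{-c/\epsilon})^j$. For given $M$, a small fixed $\epsilon$ makes their sum at most $e^{-MN}$. The remaining integral has total weight at most $(C/\epsilon)^j$. Step 2 and the three rules prove the claim.

STEP 4. *Every family of holomorphic functions on $U$ that is bounded there by $e^{O(N)}$ is accessible of degree 3.*

We use a classical theorem of Walsh (1935). Let $V$ be a bounded simply connected plane domain and $V'\subset V$ compact. Interpolation at suitable nodes assigns to each bounded holomorphic $f$ on $V$, linearly, polynomials $f_l$ of degree at most $l$ with

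$$\sup_{V'}|f-f_l|\le Ce^{-cl}\sup_V|f|,\qquad\|f_l\|\le C^{l+1}\sup_V|f|.$$

Here the constants depend on $V$ and $V'$.

Choose $\omega>0$ so that $e^{\mathrm i\omega\mu}$ is injective on $U_1$. Apply the theorem in this variable to $e^{-\mathrm i\omega N\mu}f(\mu,\kappa)$. For any given $M$, it approximates $f$ on $U'$ within $e^{-MN}$ by

$$\sum_{j=0}^{O(N)}c_j(\kappa)e^{\mathrm i\xi_j\mu}=\sum_{j=0}^{O(N)}Z_{\xi_j}\,\frac{c_j(\kappa)}{\Psi(\xi_j/\kappa)},\qquad\xi_j=\omega(N+j).$$

The $c_j$ are holomorphic on $U_2$ and bounded by $e^{O(N)}$. By (12), so are the functions $\kappa^{-N}c_j(\kappa)/\Psi(\xi_j/\kappa)$. A second application of Walsh's theorem therefore approximates each quotient $c_j(\kappa)/\Psi(\xi_j/\kappa)$, to any prescribed exponential accuracy, by a combination of the powers $\kappa^l$, $N\le l\le O(N)$, with total weight $e^{O(N)}$. Steps 2 and 3 prove the claim.

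STEP 5. *Quartic forms for $\lambda$.* By (4), the function $\phi=g'/g$ satisfies $\phi'=\phi(\lambda\phi-\kappa)$. Hence $\phi\phi''-\phi'^2=\lambda\phi^2\phi'$. At $t=\tau_1$ put

$$q_0=-g^4\phi^2\phi',\qquad q_1=-g^4(\phi\phi''-\phi'^2).$$

These are fixed quartic forms in $g,g',g'',g'''$, and $q_1=\lambda q_0$. The function $q_0$ is positive for real parameters. Its modulus is bounded away from zero and infinity on $U$, also for complex $\lambda$ near $L$.

By Step 1, for each $M$ and $p\ge C_MN$ there are quartic forms $Q_0,Q_1$, not depending on $\lambda$, such that

$$\|Q_i\|\le e^{C_MN},\qquad|Q_i(\mathbf g)-q_i|\le e^{-MN}\tag{13}$$

on $U'$, for all complex $\lambda$ near $L$. Taking real parts of the coefficients proves assertion (a) for any prescribed $w$ of the form $e^{-CN}$.

STEP 6. *Approximate monomials.* Fix $\lambda_*\in L$. Let $f$ be one of the monomials $x_1^{j_1}x_2^{j_2}$ with $0\le j_1,j_2\le N$, or the function $f_*=g(\tau_1)^4/q_0$ evaluated at $\lambda_*$. Apply Step 4 to $g(\tau_1)^3f$ at $\nu=1/\lambda_*$. We obtain cubic forms $P_f$ with

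$$\|P_f\|\le e^{C_1N},\qquad|P_f(v)-f|\le e^{-N}\quad\text{on }U'\text{ when }\lambda=\lambda_*.$$

Put $w_0=e^{-(C_1+1)N}$ and $x_3=(\lambda-\lambda_*)/w_0$. The derivative of $P_f(v)$ in $\lambda$ is bounded by $C\|P_f\|$. For $N\geq N_0$ the error is therefore at most $Ce^{-N}$ on the whole polydisc $|x_1|,|x_2|,|x_3|\le d_2$.

Next take $Q_0,Q_1$ from (13) with $M=C_1+2$ and set

$$P_{x_3}=w_0^{-1}(Q_1-\lambda_*Q_0)\,P_{f_*}.$$

This form has degree 7 and norm at most $e^{CN}$. Since $q_1-\lambda_*q_0=w_0x_3q_0$, it satisfies $|P_{x_3}(v)-x_3|\le Ce^{-N}$ on the same polydisc.

Regard all these functions as power series in $(x_1,x_2,x_3)$. As $d_2>1$, Cauchy's inequalities give, for $N\ge N_0$,

$$\|P_e(v)-e\|\le Ce^{-N}\le\tfrac12\tag{14}$$

for $e=x_3$ and for $e=x_1^{j_1}x_2^{j_2}$, $0\le j_1,j_2\le N$.

STEP 7. *Repeated division.* The argument follows the Banach-algebra proof of the Weierstrass division theorem [compare Grauert and Remmert (1971)]. Put $(e_1,e_2,e_3)=(x_1^N,x_2^N,x_3)$. By sorting its monomials, any power series with $\|f\|<\infty$ can be written as

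$$f=\sum_{j_1,j_2<N}c_jx_1^{j_1}x_2^{j_2}+\sum_{l=1}^3e_lf_l,\qquad\sum_j|c_j|+\sum_l\|f_l\|=\|f\|.$$

Replace each displayed monomial $e$ by $P_e(v)$. By (14) the error has norm at most $\|f\|/2$. Treat the error in the same way, continue, and sum the geometric series. This gives an exact identity

$$f=\sum_{j_1,j_2<N}\tilde c_jP_{x_1^{j_1}x_2^{j_2}}(v)+\sum_{l=1}^3P_{e_l}(v)\tilde f_l,\qquad\sum_j|\tilde c_j|+\sum_l\|\tilde f_l\|\le2\|f\|.$$

Start with $f=\lambda=\lambda_*+w_0x_3$ and apply the identity again to each $\tilde f_l$. After $k$ rounds,

$$\lambda=P(v)+\sum_{l_1,\dots,l_k}P_{e_{l_1}}(v)\cdots P_{e_{l_k}}(v)\,f_{l_1\dots l_k},\qquad\sum\|f_{l_1\dots l_k}\|\le C2^k,$$

where $P$ has degree at most $7k$ and $\|P\|\le e^{CkN}$.

Put $w=e^{-N}w_0$. For $\theta\in D$ and $|\lambda-\lambda_*|\le w$ we have

$$|P_{e_l}(v)|\le d_1^N+Ce^{-N}\le\tfrac12e^{-cN},$$

provided that $N_0$ is large. The remainder is thus at most $Ce^{-ckN}$. Taking real parts of the coefficients of $P$ proves (b). □

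LEMMA C. *Let $Q_0,Q_1$ be real polynomials of degree at most $d\geq1$ and norm at most $A\geq1$. Suppose that, at the true $\lambda$ and for all $\theta\in D$,*

$$Q_0(y)\ge1/A,\qquad|Q_1(y)/Q_0(y)-\lambda|\le\epsilon\le C.$$

*Then the ratio estimate based on at least $n/3$ individuals satisfies*

$$\Pr(|\hat\lambda-\lambda|>\epsilon+u)\le\frac{A^4(C+Cd/m)^d}{nu^2},\qquad0<u\le1.$$

PROOF. Condition on the $\theta_i$. The inequalities of Jensen and Hölder and the normal moments give

$$E\,Q_l^*(\bar Y_i)^2\le A^2(C+Cd/m)^d,\qquad l=0,1.$$

By Chebyshev's inequality, both sample means are within $cu/A$ of their expectations, except with the stated probability. The expected denominator is at least $1/A$, and the ratio of the expectations is within $\epsilon$ of $\lambda$. For small $c$ the assertion follows. □

PROOF OF THE THEOREM. Write $\ell=\log n$.

(a) We may assume that $n$ is large. Put $k=\lfloor c_1\ell/\rho\rfloor$ with a small constant $c_1$. Then $k\ge1$ and $1+7k/m\le e^\rho$. Let $N=\lfloor\min(p/C,\rho)\rfloor$, with the constant $C$ of Proposition 3.

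Suppose first that $N\ge N_0$, and use the algorithm of Section 4. Lemma C with $u=w/4$ shows that $|\lambda_*-\lambda|\le w$, except with probability at most $e^{CN}/n\le Cn^{-1/4}$. On this event apply Lemma C to the second half of the sample, with

$$d=7k,\qquad A=e^{CkN},\qquad\epsilon=Ce^{-ckN},\qquad u=n^{-1/4}.$$

For small $c_1$ we have $A^4(C+Cd/m)^d\le e^{Ck\rho}\le n^{1/4}$. Hence

$$E|\hat\lambda-\lambda|\le Ce^{-ckN}+Cn^{-1/4}\le Cn^{-c\min(1,p/\rho)}.$$

If $N<N_0$, then $p$ or $\rho$ is bounded, so that $\min(1,p/\rho)\le C/\rho$. It is then enough to obtain the bound $Cn^{-c/\rho}$. If $p\ge CN_0$, the preceding argument with $N=N_0$ gives it. For the finitely many smaller $p$, use Lemma C with $Q_0=1$ and with the polynomial of Proposition 1 as $Q_1$.

(b) and (c). Let $F$ be uniform on $D$. Fix a rational $\nu_0$ with denominator $q$ such that $1/\nu_0$ is interior to $L$. We first show that, for a sufficiently large constant $C_2$ and any integer $r\geq1$,

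$$H^{C_2}\le\rho\quad\text{implies}\quad R_n\ge n^{-3/r}.\tag{15}$$

Since $H\ge2pr\ge8$, the hypothesis forces $\rho$ to be large. It also gives $p,r\le\rho^{1/8}$ and $H^C\le\rho^{1/4}$ for the constant $C$ of Proposition 2. Moreover, $\ell\ge me^\rho/2$. Choose

$$K=K'=\lceil4\ell/\rho\rceil,\qquad\eta=n^{-1/r},\qquad\delta=\eta^2.$$

Then $K\ge r$, and $\eta$ is below any prescribed constant when $C_2$ is large. Furthermore,

$$C^K\mathcal E\le\exp(10\,\ell\rho^{-3/4})\le\eta^{-1/2},\qquad CT/K\le e^{-\rho/2},\qquad e^{CT}\le n^{1/2}.$$

Thus Proposition 2 applies, and each term in the brackets of (3) is at most $n^{-2}$. Hence $n\chi^2\le3n^{-1/2}$, and the laws of the two full samples have total variation distance at most $1/2$. By Le Cam's two-point inequality, every estimator has risk at least

$$|\lambda-\lambda'|/4\ge c\eta^2\ge\eta^3$$

under one of the two hypotheses. This proves (15).

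For (b) take $r=\lfloor\rho^{1/(C_2p)}/(2pq)\rfloor$. For $\rho\ge\rho_0(p)$ we have $r\ge3\rho^{1/(2C_2p)}$ and $H^{C_2}\le\rho$. Now apply (15).

For (c) take $\nu_0=1$, so that $q=1$. Then $H\le p^{3r}$ for all $r$. This is clear for $r\le p$, and for $r>p$ it follows from $r^p\le p^r$. If $p\le\rho^{1/(3C_2)}$, apply (15) with

$$r=\Big\lfloor\frac{\log\rho}{3C_2\log p}\Big\rfloor\ge1.$$

(d) Take $\nu_0=1$ and $r=1$, so that $H=2p$. For small $c$ and large $n$, the condition $T\le\ell^c$ gives $T\le\ell^{1/4}$ and $H^C\le\ell^{1/4}$. Choose

$$K=\lceil\sqrt\ell\,\rceil,\qquad K'=\lceil4\ell/\log\ell\rceil,\qquad\eta=n^{-1/4},\qquad\delta=n^{-1/2}e^{2\sqrt\ell}.$$

Then $C^{K'}\mathcal E=n^{o(1)}$, so Proposition 2 applies. It gives

$$n\chi^2\le n^{-1/2+o(1)}+e^{C\ell^{1/4}+4\sqrt\ell}\,(C\ell^{-1/4})^{\sqrt\ell}+n^{-1+o(1)}\to0.$$

The two-point inequality yields $R_n\ge c\delta$, which proves (d). □

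PROOF OF COROLLARY 2. By Scheffé's lemma, the risk of each $\hat\lambda_n$ is continuous in $(\lambda,F)$. Therefore the sets

$$\mathscr A_j=\{(\lambda,F):E|\hat\lambda_n-\lambda|\le jn^{-1/j}\text{ for all }n\}$$

are closed, and their union is the set in question.

The pairs $(\lambda_0,F)$ with $\lambda_0$ rational and interior to $L$, and with $F$ regular, are dense. Fix such a pair and an integer $r>3j$. Since the design is fixed, $\rho\to\infty$, and the construction leading to (15) applies to this pair for all large $n$. Its two hypotheses converge to $(\lambda_0,F)$, because $\eta\to0$ and the distance between $F'$ and $F$ is at most $\eta^{1/2}$. Under one of them the risk is at least $n^{-3/r}$, which eventually exceeds $jn^{-1/j}$. Thus $\mathscr A_j$ has empty interior. □
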